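# Privacy Needs Memory: The Noise Threshold for Subset Sums with Bounded State

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Nissim showed that an $n$-bit database can be reconstructed in polynomial time from subset sums with perturbation $o(\sqrt n)$, and that $\tilde O(\sqrt n)$ perturbation can prevent this. We determine how this threshold depends on the prior knowledge of the adversary and the memory of the database. Suppose the adversary holds a copy of the data with correlation $\beta$, and the database algorithm carries $S$ writable bits between queries, besides unlimited read-only storage. The threshold is then
$$\tilde\Theta\left(\sqrt n+\frac{\beta n}{\sqrt{S+1}}\right).$$
Below it, a polynomial-time attack recovers almost every entry, whatever the database algorithm does. Above it, an efficient algorithm leaves the adversary's ability to guess the entries essentially unchanged.

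It follows that, for $\mathcal E$ between about $\sqrt n$ and $n$, answering adaptive subset-sum queries with differential privacy and error $\mathcal E$ takes $\tilde\Theta(n^2/\mathcal E^2)$ bits of state. For error $n/100$ and polynomially many queries, polylogarithmic state suffices.

## 1 Introduction

A hospital publishes a program that estimates, for any set of its $n$ patients, how many have a certain condition. The estimates are accurate to within $n^{0.6}$. This allows far more noise than the classical reconstruction attacks tolerate, and for good measure the program is obfuscated. An insurer happens to know the records of $n^{0.61}$ random patients, and the hospital does not know which ones. We show that the insurer can efficiently recover almost all the other records, however the program was written.

The hospital could run a server instead. Known interactive algorithms withstand the insurer by remembering what they have been asked, at a cost of $\Omega(n)$ bits. This work asks how much a private database really has to remember.

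**A Threshold with Two Resources.** A *$\beta$-hint* for a database $d\in\{\pm1\}^n$ is a string $y$ whose entries independently agree with those of $d$ with probability $(1+\beta)/2$. It is given to the adversary and not to the database. Someone who knows each record independently with probability $\beta$ obtains a $\beta$-hint by tossing coins for the rest.

**Theorem 1.** *There is a constant $c$ with the following property. Let $d$ be uniform, let $0\le\beta\le1/2$ and $S\ge0$, and put $\mathcal E^*=\sqrt n+\beta n/\sqrt{S+1}$.*

*(a) If $\mathcal E\le\mathcal E^*/\log^cn$, a polynomial-time adversary with a $\beta$-hint recovers all but $o(n)$ entries, in expectation, from every algorithm with $S$ bits of state and perturbation $\mathcal E$.*

*(b) If $\mathcal E\ge\mathcal E^*\log^cn$, there is an efficient algorithm with $S$ bits of state and perturbation $\mathcal E$ against which every adversary with a $\beta$-hint and polynomially many queries guesses an expected fraction at most $(1+\beta)/2+o(1)$ of the entries.*

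The fraction $(1+\beta)/2$ is what the hint gives without any queries. The case $\beta=0$ is the threshold of Dinur and Nissim [4].

### 1.1 A Brief Background

**Reconstruction.** The paper [4] gives a polynomial-time attack at perturbation $o(\sqrt n)$ and an exponential-time attack at perturbation $o(n)$. Later attacks use fewer queries or tolerate wildly wrong answers [8, 12, 18]. These attacks work against all database algorithms, so with polynomially many queries they cannot go much beyond $\sqrt n$.

**State.** Private multiplicative weights and its relatives [19, 17] answer polynomially many adaptive queries with error $\tilde O(\sqrt n)$ and differential privacy [7]. They store an $n$-dimensional hypothesis or a list of queries. Dwork, Naor and Vadhan [10] proved that differentially private algorithms that treat each query independently can answer only about $n^2$ counting queries. Theirs is the closest earlier lower bound. It shows that state matters, but does not measure how much is needed. The space bounds of [5, 13] concern algorithms that cannot store their input, whereas here the input is stored for free.

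**Adaptive queries to sketches.** Adaptive queries defeat a fixed linear sketch [20], and efficient algorithms that work from a small sample [22]. Gribelyuk, Lin, Woodruff, Yu and Zhou [16] showed that the second moment of an adaptive insertion-deletion stream can nevertheless be estimated in small space. Their recursion trains a learner on mistakes reported by a rarely exposed sketch. Our algorithm uses this idea.

### 1.2 State and Prior Knowledge

Both resources already appear in [4]. Its model gives the database an internal state, and its *CD model* is the case of a summary that is published once. Its feasibility results assume an adversary with no prior knowledge.

Theorem 1 shows that the two resources are linked. A hint lets the adversary ask queries whose answers are far from typical. To answer these safely, the database must separate what the adversary already knows from what it does not. Past queries are its only source for this information.

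### 1.3 This Work

**Impossibility.** Our attack estimates the gradient of the smoothed answer function and uses the hint to steer later queries against the error in that gradient. An accurate algorithm can sustain a large gradient error only by correlating it with the noise in the hint.

The main difficulty is that a small state may be rewritten at every query. Through its answers, the algorithm may even deposit information in the adversary's memory and read it back from later queries. We inject noise at every dyadic time scale, and show that the whole interaction is then well approximated by a short sample of the states visited.

**Feasibility.** Our algorithm is a chain of logarithmically many learners, each working in a small random sketch. Only the first consults the data. Each of the others imitates its predecessor and replaces its sketch at least twice as often on a fixed schedule. The sketches need only preserve lengths roughly, however small the target error is. This is what gives the optimal exponent.

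We have not optimized the logarithmic factors. The running time of the attack is a polynomial of large degree.

### 1.4 Organization of this paper

Section 2 gives the model and tools. Section 3 proves Theorem 1(a), and Section 4 proves Theorem 1(b). A Taylor estimate is deferred to Appendix A.

## 2 Preliminaries

**Notation.** We write $\mathbf{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean norm of a vector or array, and $\log$ for the binary logarithm. Tildes hide polylogarithmic factors, and $n$ is sufficiently large.

### 2.1 The Model – Databases with Bounded State

A database is $d\in\{\pm1\}^n$, a query is $q\in\{\pm1\}^n$, and the exact answer is $\langle q,d\rangle$. This is equivalent to subset sums up to constants. If $Q=\{i:q_i=1\}$, then
$$|\{i\in Q:d_i=1\}|=\tfrac14\big(\langle q,d\rangle+\langle\mathbf 1,d\rangle\big)+\tfrac12|Q|,$$
and $\langle\mathbf 1,d\rangle$ can be asked once at the outset.

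**Definition 1.** An algorithm with **$S$ bits of state** first computes a read-only string $\omega$ of any length from $d$ and its coins. On the $t$-th query it computes an answer and a new state $\sigma_{t+1}\in\{0,1\}^S$ from $d,\omega,t,\sigma_t$, the query and fresh coins. It has **perturbation $\mathcal E$** if every answer is within $\mathcal E$ of the exact one.

Computation and scratch space within a query are unrestricted. Conditioned on $d$, the hint is independent of all the algorithm's coins.

**Remark 1.** Any algorithm can be *clipped* to have perturbation $\mathcal E$ by moving each answer to the nearest permitted value. This takes no state and changes nothing until the first inaccurate answer. Our attacks therefore also apply to algorithms that are accurate throughout the attack only with probability $1-o(1)$.

**Definition 2** ([7, 11]). An algorithm is **$(\varepsilon,\delta)$-differentially private** if, for every adaptive adversary, all databases $d,d'$ differing in one entry and every set $W$ of transcripts, $\Pr_d[W]\le e^\varepsilon\Pr_{d'}[W]+\delta$.

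### 2.2 Some Tools

Let $T=2^{H-1}$. The dyadic intervals $I\subseteq[T]$ form a binary tree, and each $t\in[T]$ lies in $H$ of them. For a right child $I$, let $I^-$ be its sibling and $h(I)$ its number of proper ancestors. For all other intervals put $h(I)=0$ and omit terms involving $I^-$. On arrays of vectors indexed by dyadic intervals, define
$$(\Lambda u)_I=h(I)\,u_{I^-}.$$
The operator norm of $\Lambda$ is at most $H-1$.

**Lemma 2.** *If $u_I=\sum_{t\in I}v_t$, then*
$$\sum_{I\ni t}\ \sum_{s\in I,\,s<t}v_s=\sum_{I\ni t}(\Lambda u)_I
\qquad\text{and}\qquad
\|u\|^2=H\sum_t\|v_t\|^2+2\langle u,\Lambda u\rangle .$$

*Proof.* For $s<t$ there is a unique right child $I\ni t$ with $s\in I^-$, and exactly $h(I)$ intervals contain both $s$ and $t$. This proves the first identity. For the second, expand $\|u\|^2$ and apply the first. □

Call $x\mapsto x+\psi(x)$ a *shear* if the coordinates are grouped in ordered blocks and each block of $\psi(x)$ is a measurable function of the earlier blocks of $x$. By Fubini's theorem, shears preserve Lebesgue measure.

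A matrix $\Pi$ *$\theta$-embeds* a subspace if $(1-\theta)\|v\|\le\|\Pi v\|\le(1+\theta)\|v\|$ for all $v$ in it. The next fact is standard (see [3]).

**Lemma 3.** *For even $p$ and $0<\theta<1$ there is an efficiently computable random $m\times n$ matrix, with $m=O(p/\theta^2)$ and a seed of $O(p\log(mn))$ bits, that $\theta$-embeds any fixed subspace of dimension at most $M$ with probability at least $1-9^Me^{-p}$.*

*Proof.* Take $2p$-wise independent entries $\pm1/\sqrt m$. For a unit vector $v$, the $p$-th moment of $\|\Pi v\|^2-1$ is the same as under full independence. By Bernstein's inequality it is $O(\sqrt{p/m}+p/m)^p$. Hence $|\|\Pi v\|^2-1|\le\theta/2$ except with probability $e^{-p}$. Apply this to a $1/4$-net of the unit sphere of the subspace. □

**Lemma 4** (Sparse vector; [11, Section 3.6]). *For $\varepsilon\le1$ there is an $(\varepsilon,\delta)$-differentially private procedure that answers up to $k$ adaptive tests "is $f(d)\ge0$?", for functions $f$ of sensitivity $2$, and halts after $M\le k$ positive answers. With probability $1-\delta/3$, it errs only on tests with*
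$$|f(d)|=O\big(\varepsilon^{-1}\sqrt{M\log(1/\delta)}\,\log(k/\delta)\big).$$
*Its state is a counter. Its $M$ noisy thresholds can be drawn in advance and kept read-only.*

## 3 Impossibility Results

Throughout this section we fix $d$, $\omega$ and all coins of the database algorithm. The answer at time $t$ in state $\sigma$ is then a function $a_{t,\sigma}(q)$. We may assume $\mathcal E\le n$, so that $|a_{t,\sigma}|\le2n$.

### 3.1 The CD Model

The role of the hint is easiest to see when the answers are given by one fixed function. The proof biases the query one coordinate at a time, as in the tampering attacks of [14].

**Theorem 5.** *There is a polynomial-time adversary that, given a $\beta$-hint and oracle access to any $f$ with $|f(q)-\langle q,d\rangle|\le\mathcal E$ for all $q$, outputs $\hat d$ with $\mathbf E\,\mathbf{dist}(\hat d,d)\le4\mathcal E/\beta+o(1)$.*

*Proof.* Suppose $q_1,\dots,q_{i-1}$ have been chosen. Let $g_i$ be the mean of $q_if(q)$ over uniform $q_i,\dots,q_n$. Estimate $g_i$ by sampling, to within $1/2$ except with probability $2^{-n}$, and let $\hat d_i$ be the sign of the estimate. Then draw $q_i\in\{\pm1\}$ with mean $(\beta\hat d_i-y_i)/2$.

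Let $\Phi_i$ be the mean of $f(q)-\langle q,d\rangle$ over uniform $q_{i+1},\dots,q_n$. Then $|\Phi_i|\le\mathcal E$ and $\Phi_i-\Phi_{i-1}=q_i(g_i-d_i)$.

The bit $y_i$ is first used in drawing $q_i$. So, given everything up to the choice of $\hat d_i$, the mean of $q_i$ is $\beta(\hat d_i-d_i)/2$. The expected increment of $\Phi$ is therefore $0$ if $\hat d_i=d_i$. Otherwise it is $\beta(1-d_ig_i)$, which is at least $\beta/2$ when the estimate is good. Summing over $i$ gives $\frac\beta2(\mathbf E\,\mathbf{dist}(\hat d,d)-o(1))\le2\mathcal E$. □

This argument does not survive even one writable register, since the algorithm could track the slowly growing error and subtract it.

### 3.2 Algorithms with Bounded State

**Theorem 6.** *There is a polynomial-time adversary that, given $\beta>0$, a $\beta$-hint, and access to any algorithm with $S$ bits of state and perturbation $\mathcal E\ge\sqrt n$, outputs $\hat d$ with*
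$$\mathbf E\,\mathbf{dist}(\hat d,d)=O\left(\frac{\mathcal E\sqrt{S+\log n}\,\log^4n}{\beta}\right).$$

The adversary need not know $S$ or $\mathcal E$. It maintains a random walk of $L$ steps, which we call *stages*, and each query is centered at a random point of the walk. The state is fixed before that point is chosen. The answers are fed back into the walk through a tree of noisy partial sums, a structure borrowed from private counting [2, 9].

**Parameters.** Let $L=n^{c_0}$ for a large even constant $c_0$, and let $T=2^{H-1}$ be the least power of two with $T\ge L^2$. Thus $H=\Theta(\log n)$. For stages $0\le j<L$ and dyadic intervals $I$, put
$$R=2H,\qquad b=\frac\beta R,\qquad\kappa=\frac b{\sqrt L},\qquad s_j=\sqrt{2-j/L},\qquad\mu_I=\frac{\kappa\,h(I)|I|}{T\sqrt H}.$$
Let $[x]_R$ denote $x$ with each coordinate truncated to $[-R,R]$. We may assume
$$\sqrt{S+H}\le\beta\mathcal E,\tag{1}$$
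since otherwise the claimed bound exceeds $n$.

We first make the hint Gaussian, by a device familiar from average-case reductions [1].

**Lemma 7.** *From a $\beta$-hint one can generate, up to negligible statistical distance, vectors $Y_{I,j}=\mu_Id+N_{I,j}$, where the $N_{I,j}$ are independent standard Gaussians in $\mathbb R^n$.*

*Proof.* Let $r^2=L\sum_I\mu_I^2$. Then $r^2\le(b^2/H)\sum_{k\ge1}2^{k-1}k^24^{-k}=3b^2/H\le b^2$. Let $\phi_\pm$ be the densities of $\mathcal N(\pm r,1)$ conditioned on $[-R,R]$, and put
$$\psi_\pm=\tfrac12(\phi_++\phi_-)\pm\tfrac1{2\beta}(\phi_+-\phi_-).$$
These are densities, because $|\phi_+-\phi_-|/(\phi_++\phi_-)\le\tanh(rR)\le\beta$. A sample from $\psi_{y_i}$ has density $\phi_{d_i}$, which is negligibly far from $\mathcal N(rd_i,1)$. Append independent standard Gaussians to this sample, and apply an orthogonal matrix with first column $(\mu_I/r)_{I,j}$. This produces the $i$-th coordinates of all the $Y_{I,j}$. □

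> **[Query Phase]** For $t=1,\dots,T$:
>
> 1. For each $I$ with $\min I=t$ and each $j$, set $X_{I,j}=Y_{I,j}-\frac{\kappa h(I)}{T\sqrt H}\sum_{s\in I^-}g_{s,j}$.
> 2. Set $D_{t,j}=H^{-1/2}\sum_{I\ni t}X_{I,j}$ and $p_{t,j}=L^{-1/2}\sum_{i<j}D_{t,i}$.
> 3. Draw a uniform stage $j_t$ and a standard Gaussian $\xi_t\in\mathbb R^n$. Let $x_t=p_{t,j_t}+s_{j_t}\xi_t$.
> 4. Ask a query with independent coordinates and mean $[x_t]_R/R$. Let $a_t$ be the answer.
> 5. Set $g_{t,j_t}=LRa_t\xi_t/s_{j_t}$, and $g_{t,j}=0$ for $j\ne j_t$.
>
> **[Rounding Phase]** Output the signs $\hat d$ of $\bar g=\frac1{TL}\sum_{t,j}g_{t,j}$.

We analyze the attack with exact Gaussians and real arithmetic. Given the past answers, each $x_t$ is linear in the Gaussian samples, with polynomially bounded coefficients. Polynomially many bits of precision therefore change the transcript negligibly.

**The error array.** Define
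$$m_{t,j}=\kappa(g_{t,j}-d),\qquad u_{I,j}=\frac1{T\sqrt H}\sum_{t\in I}m_{t,j}.$$
The choice of $\mu_I$ gives
$$X=N-\Lambda u,\tag{2}$$
where $\Lambda$ acts on the index $I$. The root of the tree controls the output: by convexity,
$$\mathbf{dist}(\hat d,d)\le\|\bar g-d\|^2\le\frac H{b^2}\sum_j\|u_{[T],j}\|^2\le\frac H{b^2}\|u\|^2.\tag{3}$$
Also $\mathbf E\|m_t\|^2\le2\kappa^2(4L^2R^2n^3+Ln)\le10Ln^3$, so
$$\nu:=T^{-2}\sum_t\mathbf E\|m_t\|^2\le H^{-2}.$$
By (2) and Lemma 2,
$$\mathbf E\langle u,N\rangle-\mathbf E\langle u,X\rangle=\tfrac12\mathbf E\|u\|^2-\tfrac12\nu.\tag{4}$$
We will bound the second term on the left using accuracy, and the first using the bound on the state.

**Smoothing.** Let $q(x)$ be the random query that step 4 makes from $x$. For a standard Gaussian $\xi$ and $\tau\in[0,1]$, put
$$Z_{t,\sigma}(x)=R\,\mathbf E\,a_{t,\sigma}(q(x))-\langle x,d\rangle,\qquad U_{t,\sigma}(\tau,p)=\mathbf E\,Z_{t,\sigma}(p+\sqrt{2-\tau}\,\xi).$$
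The function $Z_{t,\sigma}$ is the sum of a function bounded by $R\mathcal E$ and the $\sqrt n$-Lipschitz function $\langle[x]_R-x,d\rangle$. Differentiating the Gaussian density gives $\nabla U=\mathbf E[Z\xi]/\sqrt{2-\tau}$, where gradients are taken in $p$. Treating the two parts of $Z$ separately,
$$\|\nabla U_{t,\sigma}\|\le R\mathcal E+\sqrt n\le2R\mathcal E.\tag{5}$$

Let $\mathcal F_t$ consist of $N$ and the adversary's coins in the rounds before $t$. It determines $\sigma_t$ and $D_t$, and the formula for $\nabla U$ gives
$$\mathbf E[m_{t,j}\mid\mathcal F_t]=\kappa\,\nabla U_{t,\sigma_t}(j/L,p_{t,j}).\tag{6}$$
Along the walk, these gradients telescope.

**Lemma 8** (Telescoping Lemma; proof in Appendix A). *If $c_0$ is large enough, then for every $t$, with $U=U_{t,\sigma_t}$,*
$$\mathbf E\Big|L^{-1/2}\sum_j\langle\nabla U(j/L,p_{t,j}),D_{t,j}\rangle-U(1,p_{t,L})+U(0,0)\Big|\le1.$$

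**Lemma 9.** $\mathbf E\langle u,X\rangle\ge-3\beta\mathcal E-\frac18\mathbf E\|u\|^2$.

*Proof.* We have $\langle u,X\rangle=\frac1T\sum_t\langle m_t,D_t\rangle$. By (6) and Lemma 8,
$$\mathbf E\langle m_t,D_t\rangle\ge-b\big(1+\mathbf E|U(1,p_{t,L})|+\mathbf E|U(0,0)|\big).$$
By (2), $p_{t,L}$ is a standard Gaussian plus a vector $z$. By Cauchy–Schwarz, $\|z\|\le\|\Lambda u\|\le H\|u\|$. For every $x$,
$$|Z(x+z)|\le R\mathcal E+\sum_i(|x_i+z_i|-R)_+\le R\mathcal E+\sum_i(|x_i|-R/2)_++\frac{\|z\|^2}{2R}.$$
The last sum has mean at most $1$ when $x\sim\mathcal N(0,2\,\mathrm{Id})$. This bounds both values of $U$, taking $z=0$ for $U(0,0)$. Hence
$$\mathbf E\langle m_t,D_t\rangle\ge-b\Big(2R\mathcal E+3+\frac{H^2}{2R}\mathbf E\|u\|^2\Big).$$
Finally, $bR=\beta$ and $bH^2/(2R)=\beta/8$. □

The next lemma is the only place where the size of the state is used.

**Lemma 10.** $\mathbf E\langle u,N\rangle\le\frac5{16}\mathbf E\|u\|^2+O(H\beta\mathcal E\sqrt{S+H})$.

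*Proof.* For any array $x=(x_{I,j})$, let $p_{t,j}(x)$ be computed from $x$ as in step 2. Define the array
$$G_{t,\sigma}(x)_{I,j}=\frac\kappa{\sqrt H}\,\mathbf 1[t\in I]\,\nabla U_{t,\sigma}(j/L,p_{t,j}(x)).$$
By (5), its norm is at most $V:=2\beta\mathcal E$. Its entries at stage $j$ depend only on the entries of $x$ at earlier stages.

For a list $\Gamma$ of $M$ pairs $(t,\sigma)$, let $G_\Gamma$ be the average of the corresponding maps. There are at most $e^{M(S+H)}$ lists. Since $\Lambda$ does not mix stages, each map $x\mapsto x+(\Lambda-\frac12)G_\Gamma(x)$ is a shear, with blocks ordered by *stage*. If $\varphi$ is the standard Gaussian density on arrays, it follows that
$$\pi_\Gamma(x)=\varphi\big(x+(\Lambda-\tfrac12)G_\Gamma(x)\big)$$
is a probability density.

Now fix the coins used in steps 3 and 4, realizing step 4 with independent uniform thresholds. The difference $X_I-N_I$ depends only on rounds before $\min I$, and those rounds use only intervals with smaller left endpoints. So $N\mapsto X$ is also a shear, with blocks ordered by *time*. Consequently $\mathbf E[\pi_\Gamma(X)/\varphi(N)]=1$ for every fixed $\Gamma$. Summing over all lists and applying Jensen's inequality, we obtain
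$$\mathbf E\ln\frac{\pi_\Gamma(X)}{\varphi(N)}\le M(S+H)\tag{7}$$
for every *random* list $\Gamma$, however it depends on the interaction.

We choose $\Gamma$ by Maurey's sampling method [21]: draw $M$ independent uniform times $t$ and record the pairs $(t,\sigma_t)$. Given the interaction, $G_\Gamma(X)$ has mean $\bar u=\frac1T\sum_tG_{t,\sigma_t}(X)$ and mean squared deviation at most $V^2/M$. By (6), $u-\bar u$ is a sum of martingale differences, so $\mathbf E[u-\bar u\mid N]=0$ and $\mathbf E\|u-\bar u\|^2\le\nu$. Thus $\zeta=(\Lambda-\frac12)(G_\Gamma(X)-u)$ satisfies
$$\mathbf E[\zeta\mid N]=0,\qquad\mathbf E\|\zeta\|^2\le H^2V^2/M+1.$$

By (2), $\pi_\Gamma(X)=\varphi(N-u/2+\zeta)$. Substituting this in (7) gives
$$\mathbf E\langle u,N\rangle\le\mathbf E\|u/2-\zeta\|^2+2M(S+H)\le\tfrac5{16}\mathbf E\|u\|^2+5\,\mathbf E\|\zeta\|^2+2M(S+H).$$
Take $M=\lceil HV/\sqrt{S+H}\rceil$ and use (1). □

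*Proof of Theorem 6.* Insert Lemmas 9 and 10 in (4). Since $\frac12-\frac18-\frac5{16}=\frac1{16}$, we get $\mathbf E\|u\|^2=O(H\beta\mathcal E\sqrt{S+H})$. Now apply (3), with $H/b^2=4H^3/\beta^2$. □

### 3.3 Consequences

*Proof of Theorem 1(a).* Let $c\ge6$ and $\Theta=\beta n/\sqrt{S+1}$. If $\Theta\le\sqrt n\log^5n$, then $\mathcal E=o(\sqrt n)$, and the linear program of [4, Theorem 3] recovers all but $o(n)$ entries from any algorithm. Otherwise $\max(\mathcal E,\sqrt n)\le\Theta/\log^5n$, and Theorem 6 gives expected distance $O(n/\sqrt{\log n})$. □

**Corollary 11.** *Suppose an $(O(1),1/2)$-differentially private algorithm with $S$ bits of state answers a sufficiently large polynomial number of adaptive queries, all within $\mathcal E\ge\sqrt n$, with probability $1-o(1)$. Then*
$$S+\log n=\Omega\left(\frac{n^2}{\mathcal E^2\log^8n}\right).$$

*Proof.* Run the attack with uniform $d$ and $\beta=1/2$. Fix the hint and all entries other than $d_i$. By privacy, the probabilities of $\hat d_i\ne d_i$ under the two values of $d_i$ sum to at least $e^{-\varepsilon}/2$. Each value of $y_i$ has probability at least $1/4$ under either value of $d_i$. The expected distance is therefore $\Omega(n)$. Compare this with Theorem 6, using Remark 1. □

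The attack runs in polynomial time, so cryptography inside the database algorithm does not avoid this bound.

## 4 Feasibility Results – Preserving Privacy with Little State

**Theorem 12.** *Let $T$ be a power of two, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$, $\beta\in[0,1]$ and $\lambda=\log(nT/\delta)$. Suppose $C\lambda^3\sqrt{n/\varepsilon}\le\mathcal E\le n$ for a large constant $C$. There is an $(\varepsilon,\delta)$-differentially private algorithm with*
$$\lambda^{O(1)}\big(1+\beta^2n^2/\mathcal E^2\big)$$
*bits of state and time $\mathrm{poly}(n,\lambda)$ per query that answers $T$ adaptive queries, all within $\mathcal E$, with probability at least $1-\delta$. For $\beta=1$, accuracy holds for every database and every adversary. For $\beta<1$, it holds for a uniform database and every adversary with a $\beta$-hint.*

Taking $\beta=1$ matches Corollary 11 up to logarithmic factors.

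### 4.1 The Algorithm

We divide $d$ and all queries by $\sqrt n$, so that they are unit vectors. Write $T=2^{H-1}$ and set
$$\gamma=\frac{\mathcal E}{3Hn},\qquad\rho=2\beta+\gamma,\qquad\theta=\frac1{20H},\qquad\rho_\ell=(1+4\theta)^{H-\ell}\rho,$$
$$B=8H\rho,\qquad M=\lfloor4HB^2/\gamma^2\rfloor+1,\qquad F=(6HB/\rho)^2,\qquad K=(F+1)M.$$
Note that $F=O(H^4)$ and $(1+\theta)\rho_\ell\le2\rho$.

There are levels $\ell=0,\dots,H-1$, and the life of each level is divided into *epochs*. An epoch begins with a fresh sketch $\Pi$ from Lemma 3, where $p$ is an even integer of order $K\lambda$ with a large constant. It also begins with an all-zero array $\mathbf w=(\mathbf w_I)$ of vectors in $\mathbb R^m$.

At time $t$, the level's *current vector* is $w=\sum_{I\ni t}\mathbf w_I$. To *add $v$* means to increase $\mathbf w_I$ by $v/H$ for every $I\ni t$. Spreading updates over all time scales lets a learner follow a moving target, as in work on dynamic regret [23]. We need this because the level above is itself still learning.

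> On query $q_t$, for $\ell=H-1,\dots,0$:
>
> 1. Begin a new epoch if $2^\ell$ divides $t-1$, or if level $\ell+1$ began one on this query.
> 2. Put $x=\Pi q_t$ and repeat:
>    - If $\|w\|>\rho_\ell$, add $(\rho_\ell/\|w\|-1)w$.
>    - Submit the prediction $\langle w,x\rangle$. If it is accepted, stop repeating.
>    - Otherwise receive a sign $s$ and add $s\gamma x/2$. This is a *correction*.
> 3. The epoch *fails* as soon as it has had $M$ corrections or $\|\mathbf w\|>3B$. In that case begin a new epoch and redo step 2.
>
> Answer $n$ times the accepted prediction of level $0$.

For $\ell<H-1$, a prediction is accepted if it is within $\gamma$ of the accepted prediction of level $\ell+1$. Otherwise $s$ points toward that prediction.

A prediction $a$ of the top level is checked through Lemma 4, by testing $n\big(s(\langle q_t,d\rangle-a)-2\gamma\big)\ge0$ for $s=\pm1$. The first positive test supplies the sign. If neither is positive, $a$ is accepted.

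If the top level fails, or some level fails twice on one query, the algorithm aborts and answers $0$ from then on.

**Privacy.** The database is accessed only through Lemma 4, so the algorithm is $(\varepsilon,\delta)$-differentially private.

**State.** A level stores its seed, its counters, the value $\|\mathbf w\|^2$, and the $H$ vectors $\mathbf w_I$ with $I\ni t$. Each increment $v/H$ is rounded to a grid of mesh $2^{-C'\lambda}$, for a large constant $C'$. The total is $\lambda^{O(1)}M$ bits, where $M=O(H^3\rho^2/\gamma^2)=\lambda^{O(1)}(1+\beta^2n^2/\mathcal E^2)$. Each level makes at most $2M$ corrections per query, which bounds the running time.

The quantities $T,M,m$ and $1/\rho$ are all $2^{O(\lambda)}$. We may therefore choose $C'$ so that submitted vectors have norm at most $(1+\theta)\rho_\ell$, and so that rounding adds at most $B^2$ per epoch to the potential in the next proof.

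### 4.2 Accuracy

The *path* of an array $\mathbf z$ is the sequence $z_t=\sum_{I\ni t}\mathbf z_I$. The times of an epoch include the query on which it fails, if it does.

**Lemma 13.** *Consider an epoch of level $\ell$. Suppose some array $\mathbf w^*$ with $\|\mathbf w^*\|\le B$ has a path with $\|w_t^*\|\le\rho_\ell$ at all times of the epoch. Suppose also that every correction satisfies $\|x\|^2\le2$ and $s\langle w_t^*-w,x\rangle\ge\gamma$. Then the epoch does not fail.*

*Proof.* The potential $\|\mathbf w-\mathbf w^*\|^2$ starts at most at $B^2$. The shrinking step is the Euclidean projection onto the convex set $\{\mathbf w:\|\sum_{I\ni t}\mathbf w_I\|\le\rho_\ell\}$. This set contains $\mathbf w^*$, so the step does not increase the potential. A correction changes the potential by
$$\frac1H\Big(\gamma s\langle w-w_t^*,x\rangle+\frac{\gamma^2}4\|x\|^2\Big)\le-\frac{\gamma^2}{2H}.$$
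Allowing for rounding, there are at most $4HB^2/\gamma^2<M$ corrections, and $\|\mathbf w\|\le(1+\sqrt2)B<3B$ throughout. □

**Good sketches.** We handle adaptivity by counting transcripts, as in [6]. Consider an epoch of level $\ell\ge1$. Fix everything that happened before its sketch was drawn, the adversary's coins, and the seeds that lower levels will use.

While the epoch lasts, the lower levels and the adversary are determined by the list of corrections (time and sign) given to level $\ell-1$. Each list thus determines a sequence of queries, and this sequence does not depend on the sketch. Call the sketch *good* if, for each list of length at most $K$, it $\theta$-embeds the span of any $M$ queries of the corresponding sequence. An epoch of level $0$ sees a single query, fixed before its sketch is drawn. We call that sketch good if it $\theta$-embeds the span of this query.

There are at most $(2T+1)^KT^M$ subspaces per epoch, and at most $2HT$ epochs. By Lemma 3, all sketches are good with probability at least $1-\delta/3$. The next lemma shows that the actual lists do have length at most $K$.

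**Lemma 14.** *Suppose all sketches are good. Then every sketch $\theta$-embeds the span of the queries on which its own epoch is corrected. Moreover, no epoch below the top level fails on its first query.*

*Proof.* The first claim holds at level $0$. Assume it at level $\ell$, and consider an epoch of level $\ell+1$, which we call the teacher. Let $\Pi'$ be its sketch and $z_t$ its accepted current vector at time $t$. Let $\mathbf w'$ be its array after its last accepted prediction, so that $\|\mathbf w'\|\le3B$.

By the first identity of Lemma 2, $(z_t)$ is the path of
$$\mathbf z=\Lambda\mathbf w'+H\,\mathbf w'|_{\text{leaves}},\qquad\text{where }\|\mathbf z\|^2\le(6HB)^2=F\rho^2.\tag{8}$$

During the teacher's epoch, level $\ell$ has at most one scheduled restart after its initial one. So, up to and including its $F$-th failure, it has at most $F+1$ epochs and at most $K$ corrections. Take any of these epochs, with times $J=[t_0,t_1]$. We claim that it cannot fail if
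$$\sum_{I:\ t_0<\min I\le t_1}\|\mathbf z_I\|^2\le\rho^2.\tag{9}$$

First we find a small array whose path on $J$ is $(z_t)$. For $t\in J$, the intervals counted in (9) contribute a vector of norm at most $\sqrt H\rho$ to $z_t$. The rest of $z_t$ comes from intervals containing both $t_0$ and $t$, and it has norm at most $2\rho+\sqrt H\rho\le3\sqrt H\rho$.

This remainder is constant on each of at most $H$ disjoint dyadic intervals covering $J$: the singleton $\{t_0\}$ and the right siblings of the intervals containing $t_0$. Place its values on those of these intervals that meet $J$, and add the entries counted in (9). The result is an array $\mathbf z'$ with path $(z_t)$ on $J$ and $\|\mathbf z'\|\le3H\rho+\rho\le B/2$.

Next we move this array to the learner's sketch $\Pi$. Let $W$ be the span of the queries on which the epoch is corrected. The sketch $\Pi$ $\theta$-embeds $W$ by induction, and $\Pi'$ does so because it is good. Define a linear map $A$ by $A\Pi v=\Pi'v$ for $v\in W$, and by $A=0$ on $(\Pi W)^\perp$. Then $\|A\|\le\frac{1+\theta}{1-\theta}\le2$.

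Put $\mathbf w_I^*=A^\top\mathbf z'_I$. Then $\|\mathbf w^*\|\le B$, and for $t\in J$,
$$\|w_t^*\|\le\frac{(1+\theta)^2}{1-\theta}\rho_{\ell+1}\le\rho_\ell.$$
On a corrected query, $\langle w_t^*,\Pi q_t\rangle=\langle z_t,\Pi'q_t\rangle$ is exactly the teacher's prediction, and $\|\Pi q_t\|^2\le2$. Lemma 13 now proves the claim.

Successive epochs have disjoint ranges $(t_0,t_1]$. By (8), fewer than $F$ of them can violate (9). Hence level $\ell$ fails fewer than $F$ times, and receives at most $K$ corrections, during the teacher's entire epoch. Since $\Pi'$ is good, the first claim follows at level $\ell+1$. The second claim holds because the sum in (9) is empty when $t_0=t_1$. □

*Proof of Theorem 12.* The bound on $\mathcal E$ gives $\gamma^2n\ge C^2\lambda^4/(9\varepsilon)$. Also $M=O(\lambda^3/\gamma^2)$, and there are at most $2(T+M)$ tests. The margin in Lemma 4 is therefore $O(\lambda^3/(\varepsilon\gamma))\le\gamma n$. So, with probability $1-\delta/3$, accepted top-level predictions have error at most $3\gamma$, and top-level corrections satisfy $s(\langle q_t,d\rangle-a)\ge\gamma$.

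Let $W$ be the span of the queries on which the top level is corrected, and $P_W$ the orthogonal projection onto it. We claim that $\|P_Wd\|\le\rho$ with probability $1-\delta/3$. This is immediate if $\beta=1$.

For $\beta<1$, fix the hint, the adversary's coins and all seeds. Then $W$ is determined by the list of top-level corrections, so it is one of at most $(2T+1)^M$ fixed subspaces. Write $d=(\beta y+e)/\sqrt n$. Given $y$, the entries of $e$ are independent and centered, and each lies in an interval of length $2$. Hoeffding's inequality, applied to a $1/2$-net of the unit sphere of each subspace, gives $\|P_We\|=O(\sqrt{M\lambda})$ with the required probability. Therefore
$$\|P_Wd\|\le\beta+O\Big(\rho\sqrt{\lambda^4/(\gamma^2n)}\Big)\le\rho.$$

Assume these events, and that all sketches are good. By Lemma 14 the top sketch $\Pi$ $\theta$-embeds $W$. So there is a vector $w^*$ with $\langle w^*,\Pi v\rangle=\langle d,v\rangle$ for all $v\in W$, and with $\|w^*\|\le\rho/(1-\theta)\le\rho_{H-1}$. Place $w^*$ at the root of an otherwise zero array. Lemma 13 then shows that the top level does not fail.

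By Lemma 14 no level fails twice on one query, so the algorithm never aborts. Each answer has error at most $n(3\gamma+(H-1)\gamma)\le\mathcal E$. □

### 4.3 Tightness of the Threshold

*Proof of Theorem 1(b).* We return to unnormalized vectors. Suppose first that $\mathcal E\ge\beta n+\sqrt n\log n$. Following [4, Section 3.3], clip the algorithm that always answers $0$. This uses no state. Given the hint, Hoeffding's inequality shows that all of the adversary's polynomially many queries are answered by $0$, except with negligible probability.

Otherwise $\mathcal E<2\beta n\le n$. Apply Theorem 12 with $\varepsilon=1/\log n$ and with $T$ and $1/\delta$ of order $n^{\log n}$, and clip the result. Since
$$1+\beta^2n^2/\mathcal E^2\le5\beta^2n^2/\mathcal E^2\le5(S+1)/\log^{2c}n,$$
the state fits in $S$ bits when $c$ is large. Clipping affects the interaction with probability at most $\delta$.

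Now fix $i$, and give the unclipped algorithm the database with $d_i$ replaced by $1$, leaving the hint unchanged. By privacy, this changes the adversary's chance of guessing the original $d_i$ by $O(\varepsilon+\delta)=o(1)$. In the modified experiment its view depends on $d_i$ only through $y_i$, so it succeeds with probability at most $(1+\beta)/2$. □

## A The Telescoping Lemma

The function $U$ depends on the state, which may depend on the entire walk. We therefore use only estimates that are uniform in $U$, following Föllmer's pathwise proof of Itô's formula [15].

We drop the index $t$. Below, $Q$ denotes a polynomial in $n$ that may change from line to line and whose degree does not depend on $c_0$. Matrix norms are Frobenius norms.

*Proof of Lemma 8.* Each $Z$ is a bounded function plus a Lipschitz function, and the smoothing variance lies in $[1,2]$. Differentiating the Gaussian density shows that all derivatives of $U$ in $p$ of orders one to four are bounded by $Q$. Also $\partial_\tau U=-\frac12\mathrm{tr}\,\nabla^2U$.

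By (2), $D_j=W_j+\Delta_j$, where the $W_j$ are independent standard Gaussians. By the first identity of Lemma 2,
$$\|\Delta_j\|\le\frac1T\sum_s\|m_{s,j}\|\le\kappa\Big(\sqrt n+\frac1T\sum_s2nRL\,\mathbf 1[j_s=j]\,\|\xi_s\|\Big).$$
The summands are independent, with mean at most $Q$ and $L_4$ norm at most $QL$. Since $T\ge L^2$, their average has $L_4$ norm at most $Q$. Thus $\Delta_j$ has $L_4$ norm at most $Q/\sqrt L$, and $D_j$ has $L_4$ norm at most $Q$.

Write $U_j$, $\nabla U_j$ and $\nabla^2U_j$ for the values at $(j/L,p_j)$. Taylor's theorem and the equation for $\partial_\tau U$ give
$$U_{j+1}-U_j=\frac{\langle\nabla U_j,D_j\rangle}{\sqrt L}+\frac{\langle\nabla^2U_j,\ D_jD_j^\top-\mathrm{Id}\rangle}{2L}+r_j,\qquad|r_j|\le\frac{Q(1+\|D_j\|)^3}{L^{3/2}}.$$
The remainders contribute at most $Q/\sqrt L$ in expectation.

To bound the second-order terms, divide the stages into $\sqrt L$ blocks of length $\sqrt L$. If $j$ lies in the block that starts at $i$, then
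$$\|\nabla^2U_j-\nabla^2U_i\|\le Q\big(L^{-1/2}+\|p_j-p_i\|\big),$$
and the right side has $L_2$ norm at most $QL^{-1/4}$. By Cauchy–Schwarz, replacing each Hessian by the one at the start of its block changes the total by at most $QL^{-1/4}$ in expectation.

After this replacement, a block contributes at most $\frac QL\|\sum_j(D_jD_j^\top-\mathrm{Id})\|$, the sum being over the block. By independence, $\mathbf E\|\sum_j(W_jW_j^\top-\mathrm{Id})\|\le QL^{1/4}$. Replacing $W_j$ by $D_j$ adds at most $\sqrt L\cdot Q/\sqrt L=Q$ to this expectation. The $\sqrt L$ blocks therefore contribute at most $QL^{-1/4}$ in all.

Summing over $j$, the expected error in the lemma is at most $QL^{-1/4}$. This is at most $1$ when $c_0$ is large enough. □
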